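# Peaks Determine the Slip: Shape Representors and Sampling Error for Stokes Flow over a Gaussian Rough Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned micro solvers for rough-wall Stokes flow have been trained on walls drawn from a Gaussian process with exponential kernel. Such a wall is nowhere differentiable, and a computation sees only finitely many of its points. We ask which parts of the wall determine the slip amount, and how much is lost by sampling. For all continuous periodic walls, we prove that the slip is Lipschitz in the Hausdorff distance up to a squared logarithm, with an absolute constant. Its derivative with respect to the wall is a probability measure. For the Gaussian wall this measure is almost surely purely atomic, with atoms at local maxima. We deduce the limit law of the error made by linearly interpolating $J$ equispaced samples. The mean error is asymptotic to $-\zeta(1/2)\,\sigma/\sqrt{2\pi J}$, where $\sigma^2$ is the quadratic variation of the wall per unit length. No estimator based on these samples has a better rate, whereas adaptive sampling attains $J^{-1}\log^4J$.

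## 1 Introduction

A wall law replaces a rough boundary by a smooth one on which the fluid slips. In the heterogeneous multiscale method of Carney and Engquist [7], the *slip amount* is a ratio of two line averages of a microscopic flow. Ström, Tornberg and Öktem [19] express these averages through Riesz representors, and train a neural operator to predict the representors from the wall geometry.

The training walls in [19, §6.1] are built from samples of a Gaussian process with exponential kernel, while the analysis there assumes a $C^2$ wall. The process itself looks like Brownian motion on small scales, so each refinement of the sampling reveals steeper features. This raises two questions. What does the slip amount of such a wall depend on, and how far is it from the slip amount of the sampled wall?

Existing theory does not seem to cover this case. Wall laws for random roughness have been justified for Lipschitz walls [3] and John domains [10], but the fluid region above a Brownian graph has an outward cusp at every local minimum. The small-amplitude expansion of the slip [13] involves the $H^{1/2}$ seminorm of the wall, which is infinite here.

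Results on *domain perturbation* come closer. Savaré and Schimperna [18] obtain sharp Hausdorff stability for second-order equations under a uniform cone condition. For eigenvalues of higher-order operators, Burenkov and Lamberti [6] bound the change by the vertical distance between the boundaries, and by $\omega(d)$ for boundaries with modulus of continuity $\omega$ at Hausdorff distance $d$. For our walls, estimates of this type give roughly $\sqrt d$, and a sampling error $O(\sqrt{\log J/J})$. They give neither a lower bound nor a leading term.

### 1.1 Outline and Contributions

Section 2 defines the slip amount $\alpha(h)$ of a continuous wall $h$. Section 3 is deterministic. We prove Hausdorff stability with modulus $d\log^2(1/d)$, uniformly over all continuous walls (Theorem 3.2). We then represent the derivative of the slip by a probability measure, which gives little mass to points with a much taller neighbour (Theorem 3.5).

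Section 4 treats the Gaussian wall. The measure is purely atomic, and any small perturbation acts to first order only through the heights of the peaks (Theorem 4.2). For the linear interpolant $h_J$ of $J$ equispaced samples, Theorem 4.4 gives the limit law of the error and

$$\mathbb E[\alpha(h_J)-\alpha(h)]\sim-\frac{\zeta(1/2)}{\sqrt{2\pi}}\,\frac{\sigma}{\sqrt J}\approx0.5826\,\frac{\sigma}{\sqrt J}.$$

This is the constant that Asmussen, Glynn and Pitman [2] found for the sampled maximum of Brownian motion. It appears although the slip is a nonlocal functional of the whole wall. Theorem 4.5 compares fixed and adaptive sampling. Four technical lemmas are proved in the Appendix.

## 2 A Micro Problem over a Continuous Wall

### 2.1 The Slip Amount

We use the periodic micro problem of [19, §8.1], with the upper boundary moved to infinity. Let $\mathbb T=\mathbb R/\mathbb Z$. A *wall* is a function $h\in C(\mathbb T)$. It divides $\mathbb T\times\mathbb R$ into the solid $S_h=\{y\le h(x)\}$ and the fluid $\Omega_h=\{y>h(x)\}$. We write $\|\cdot\|_D$ for the $L^2(D)$ norm, and omit $D$ when it is the whole cylinder. Let

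$$V_h=\{v\in H^2_{\rm loc}(\mathbb T\times\mathbb R):\ \nabla^2v\in L^2,\ v=0\text{ on }S_h\}.$$

Fix $b\ge\max h$. A stream function is *admissible* if $\Psi=\frac12(y-b)_+^2+v$ with $v\in V_h$. Its energy is

$$\mathcal F(\Psi)=b+\|\nabla^2v\|^2-2\int_{\mathbb T}v_y(x,b)\,dx .$$

A direct computation shows that neither notion depends on $b$. Let $\psi_h=\frac12(y-b)_+^2+v_h$ be the minimizer, and call $E(h)=\mathcal F(\psi_h)$ the *effective height* of the wall. The Euler–Lagrange equation is

$$\int\nabla^2v_h:\nabla^2v=\int_{\mathbb T}v_y(x,b)\,dx\qquad\text{for all }v\in V_h. \tag{2.1}$$

In particular, $\int\Delta\psi_h\,\Delta v=0$ for compactly supported $v\in V_h$. The field $u_h=(\partial_y\psi_h,-\partial_x\psi_h)$ is the Stokes flow with no slip on the wall and unit shear at infinity. Testing (2.1) with functions of $y$, and with $v_h$, gives the slip amount on a line $y=b>\max h$:

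$$\alpha(h):=\frac{\int u_{h,1}(x,b)\,dx}{\int\partial_yu_{h,1}(x,b)\,dx}=b-E(h).$$

Two walls are always compared on a common line, so $\alpha(g)-\alpha(h)=E(h)-E(g)$.

**Lemma 2.1.** *Every admissible $\Psi$ satisfies*

$$\mathcal F(\Psi)=E(h)+\|\nabla^2(\Psi-\psi_h)\|^2. \tag{2.2}$$

*The map $E$ is nondecreasing, $E(h+s)=E(h)+s$ for $s\in\mathbb R$, and $|E(g)-E(h)|\le\|g-h\|_\infty$. Moreover,*

$$\|\nabla^2\psi_h(\cdot,\cdot+s)-\nabla^2\psi_h\|^2=|s|, \tag{2.3}$$

*and $\|\nabla^2v_h\|\le1$ if $b=\max h$.*

*Proof.* Identity (2.2) follows from (2.1). Raising the wall shrinks the admissible class, and translating $\Psi$ upward by $s$ adds $s$ to $\mathcal F$. This gives the three properties of $E$. Applying (2.2) to the upward translate of $\psi_h$ gives (2.3).

If $b=\max h$, then $\partial_yv_h$ vanishes on an arc of every level $y<b$. Hence $\|\partial_yv_h\|_{\{y<b\}}\le\|\partial_{xy}v_h\|$, and

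$$\|\nabla^2v_h\|^4=\Big(\int\partial_yv_h(x,b)\,dx\Big)^2\le2\|\partial_{xy}v_h\|\,\|\partial_{yy}v_h\|\le\|\nabla^2v_h\|^2.\qquad\square$$

### 2.2 Gaussian Walls

**Setting 1.** The wall $h$ is the centered stationary Gaussian process on $\mathbb T$ with the periodized exponential kernel $\frac{\sigma^2\ell}{2}\sum_{n\in\mathbb Z}e^{-|x+n|/\ell}$, where $\sigma,\ell>0$.

The Fourier coefficients of $h$ have variances $\sigma^2/(4\pi^2k^2+\ell^{-2})$. Thus the average $\bar h$ is independent of $h-\bar h$. The latter has a density proportional to $\exp(-\int(h-\bar h)^2/(2\sigma^2\ell^2))$ with respect to $\sigma$ times a Brownian bridge with its average removed. We use two consequences.

- **(a)** On an arc of length less than $1$, the increments of $h$ have a density with respect to those of $\sigma W$, where $W$ is Brownian motion. The density is uniformly bounded for arcs of length at most $1/2$.
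- **(b)** The law of $h$ is equivalent to the law $\mathbb Q$ of $N+\sigma B^\circ$, where $B^\circ$ is a Brownian bridge and $N$ is an independent standard normal variable.

The constants $c,C$ are absolute in deterministic statements. In Setting 1 they may depend on $\sigma$ and $\ell$.

## 3 Representing the Dependence on the Wall

In this section $h$ is any wall and $\psi=\psi_h$. Distances in the cylinder are measured in the maximum norm, and $Q_r(z)$ is the square of radius $r$ around $z$. Put

$$M_rh(x)=\max_{|x'-x|\le r}h(x'),\qquad U_r=\{y\le M_rh(x)+r\},\qquad\Lambda(r)=\log^2(e+1/r).$$

Thus $U_r$ is the $r$-neighbourhood of the solid.

### 3.1 Stability in the Hausdorff Distance

Identity (2.3) controls vertical differences, as in the translation method of Savaré [17]. Without a cone condition, no other direction of translation is available. The next lemma recovers the horizontal information from the equation and from the boundary conditions on each horizontal slice.

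**Lemma 3.1.** *For every $r>0$ and every $f\in H^1_{\rm loc}$ vanishing on $S_h$,*

$$\|f\|_{U_r}\le2r\|\nabla f\|_{U_r}. \tag{3.1}$$

*Furthermore,*

$$\|\nabla^2\psi\|_{U_r}^2\le Cr\Lambda(r). \tag{3.2}$$

*Proof.* See Section 6.1. $\square$

**Theorem 3.2.** *If $g\le M_rh+r$, then $E(g)\le E(h)+Cr\Lambda(r)$. Consequently, if $S_g$ and $S_h$ have Hausdorff distance $d$, then*

$$|\alpha(g)-\alpha(h)|+\|\nabla(u_g-u_h)\|^2\le Cd\,\Lambda(d).$$

*Proof.* Take a smooth $\theta$ that equals $1$ on $U_r$, vanishes outside $U_{3r}$, and satisfies $|\nabla^k\theta|\le Cr^{-k}$ for $k\le2$. Then $(1-\theta)\psi$ is admissible for both walls. By (2.2) and Lemma 3.1,

$$E(g)\le E(h)+\|\nabla^2(\theta\psi)\|^2\le E(h)+Cr\Lambda(r).$$

For the second claim let $m=\max(g,h)$. Then $\|\nabla^2(\psi_m-\psi_h)\|^2=E(m)-E(h)\le Cd\Lambda(d)$, and the same holds with $g$ in place of $h$. $\square$

### 3.2 The Shape Representor

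The representors of [19] describe the dependence of the micro problem on its boundary data. The dependence on the wall also has a representor.

**Proposition 3.3.** *There is a probability measure $\mu=\mu_h$ on $\mathbb T$ such that*

$$\frac{d}{ds}E(h+sf)\Big|_{s=0}=\int f\,d\mu\qquad\text{for all }f\in C(\mathbb T).$$

*Suppose that $f(x)=\phi(x,h(x))$, where $\phi$ is smooth and $|\nabla^k\phi|\le\rho^{-k}$ for $k=0,1,2$. Then*

$$\Big|E(h+sf)-E(h)-s\int f\,d\mu\Big|\le C\frac{s^2}{\rho}\Lambda(\rho)\qquad\text{for }|s|\le c\rho. \tag{3.3}$$

*Finally, regard $\mu$ as a measure on the graph of $h$. For $z$ on the graph and $\rho\le1/4$,*

$$\mu(Q_\rho(z))\le C\rho^{-1}\|\nabla^2\psi\|^2_{Q_{2\rho}(z)}. \tag{3.4}$$

*Proof.* After multiplying by a cutoff, we may assume that $\phi$ is supported in $U_{3\rho}$. The map $T_s(x,y)=(x,y+s\phi(x,y))$ is a diffeomorphism taking $S_h$ to $S_{h+sf}$. So $\Psi\mapsto\Psi\circ T_s^{-1}$ is a bijection between the admissible classes. Choose $b$ above $U_{3\rho}$. A change of variables gives $\mathcal F(\Psi\circ T_s^{-1})=\mathcal F(\Psi)+q_s(\Psi)$, where

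$$q_s(\Psi)=\int\Big(|D_sD_s\Psi|^2(1+s\phi_y)-|\nabla^2\Psi|^2\Big),\qquad D_s=\nabla-\frac{s\nabla\phi}{1+s\phi_y}\,\partial_y .$$

Define a seminorm by $[\Psi]^2=\int_{\operatorname{supp}\phi}(|\nabla^2\Psi|^2+\rho^{-2}|\nabla\Psi|^2)$. Expanding the coefficients gives $q_s=sq'+q_s''$, with $q'$ linear in $\phi$ and

$$|q'(\Psi)|\le C\rho^{-1}[\Psi]^2,\qquad|q_s''(\Psi)|\le Cs^2\rho^{-2}[\Psi]^2 .$$

By (3.1), $[v]\le C\|\nabla^2v\|$ for $v\in V_h$. Hence (2.2) and Young's inequality yield

$$E(h+sf)-E(h)=\min_{v\in V_h}\big(\|\nabla^2v\|^2+q_s(\psi+v)\big)=sq'(\psi)+O(s^2\rho^{-2}[\psi]^2).$$

Lemma 3.1 bounds $[\psi]^2$ by $C\rho\Lambda(\rho)$.

The derivative therefore exists, and is linear, on a space of functions $f$ containing $C^\infty(\mathbb T)$. By Lemma 2.1 it is positive and equals $1$ at $f=1$, so it is given by a probability measure. Since $E$ is $1$-Lipschitz, the formula for the derivative extends to $C(\mathbb T)$. This also proves (3.3).

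For (3.4), take $\phi\ge0$ equal to a small constant on $Q_\rho(z)$ and supported in $Q_{2\rho}(z)$, and use the bound on $q'(\psi)$. Poincaré's inequality absorbs the first-order term, because $\nabla\psi$ vanishes on the vertical segment below $z$. $\square$

*Remark.* For a smooth wall this is Hadamard's formula, and the density of $\mu$ is the squared wall shear [14]. An atom of $\mu$ is the analogue of an energy release rate at a crack tip [15].

### 3.3 A Shielding Estimate

We next show that a point with a much taller neighbour has little influence. The flow near such a point is bounded on one side by a vertical segment of solid. This forces the energy to decay faster than it does at the tip of a slit, where the exponent below would be $1$.

**Lemma 3.4.** *Let $B_R$ be a disc centered at $0$. Suppose that $v\in H^2(B_R)$ vanishes on $\{x\le0\}$ and near $0$, and that $\int\Delta v\,\Delta(\chi v)=0$ for all $\chi\in C_c^\infty(B_R)$. Then*

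$$\|\nabla^2v\|_{B_\rho}^2\le C(\rho/R)^{3/2}\|\nabla^2v\|_{B_R}^2\qquad\text{for }0<\rho\le R.$$

*Proof.* See Section 6.2. $\square$

**Theorem 3.5.** *For every wall and all $0<r\le t\le1$,*

$$\mu\{x:\ M_rh(x)\ge h(x)+t\}\le C(r/t)^{1/8}\Lambda(r).$$

*Proof.* We may assume that $K=(t/r)^{1/8}$ is large. Put $s=Kr$ and $\rho=K^2r=K^{-6}t$. Define the set of *exposed* points

$$N=\{(x,h(x)):\ M_rh(x)\le h(x)+s\}.$$

*Step 1: points far from $N$.* Choose $0\le\phi\le1$ that vanishes on $N$, equals $1$ at distance at least $\rho$ from $N$, and satisfies $|\nabla^k\phi|\le C\rho^{-k}$. With $f(x)=\phi(x,h(x))$ we have $h+sf\le M_rh$. Theorem 3.2 and (3.3) give $s\int f\,d\mu\le C(r+s^2/\rho)\Lambda(r)$, so

$$\mu\{\operatorname{dist}(\cdot,N)\ge\rho\}\le C\Lambda(r)/K .$$

*Step 2: points near $N$.* Let $A$ consist of the graph points that lie within $\rho$ of $N$ and satisfy $M_rh\ge h+t$. Let $D=\bigcup_{z\in A}Q_{2\rho}(z)$. Applying (3.4) to a maximal $\rho$-separated subset of $A$ gives

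$$\mu(A)\le C\rho^{-1}\|\nabla^2\psi\|_D^2 .$$

Put $y_k=kt/4$, and consider $(x,y)\in D\cap\Omega_h$ with $y_k\le y<y_{k+1}$. Then $h(x)<y_{k+3}$, whereas $M_{3\rho}h(x)\ge y_k+t-2\rho>y_{k+3}$. So $x$ lies in a component $I$ of $\{h<y_{k+3}\}$, within $3\rho$ of an endpoint $e$ of $I$.

Fix $(k,I,e)$. Each such point $(x,y)$ is within $3\rho$ of a point of $N$ lying over $[e-6\rho,e+6\rho]$. Two points of $N$ whose abscissae differ by at most $r$ differ in height by at most $s\le\rho$. The points $(x,y)$ belonging to $(k,I,e)$ are therefore covered by $C\rho/r=CK^2$ discs of radius $10\rho$, centered on $\{e\}\times[y_k,y_{k+1}]$.

Lift $I$ to $\mathbb R$ and let $v=\psi\mathbf 1_{\{x\in I\}}$. Since $h=y_{k+3}$ on $\partial I$, the function $\psi$ vanishes near $\partial I\times[y_{k-1},y_{k+2}]$. Up to a reflection, $v$ thus satisfies the hypotheses of Lemma 3.4 on each concentric disc of radius $t/4$. These discs lie in $U_t$. So $(k,I,e)$ contributes at most

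$$CK^2(\rho/t)^{3/2}\,\|\nabla^2\psi\|^2_{U_t\cap(I\times[y_{k-1},y_{k+2}])}$$

to $\|\nabla^2\psi\|_D^2$. The sets on the right have bounded overlap. Summing and using (3.2), we obtain

$$\mu(A)\le CK^2(\rho/t)^{1/2}\Lambda(t)\le C\Lambda(r)/K.\qquad\square$$

## 4 Error Analysis

From now on $h$ is the random wall of Setting 1.

### 4.1 The Peaks of a Gaussian Wall

For $k\ge3$, define the increasing sets

$$G_k=\{p\in\mathbb T:\ h(x)\le h(p)+|x-p|^{3/4}\ \text{ whenever }|x-p|\le2^{-k}\}.$$

Apply Theorem 3.5 with $t=(r/2)^{3/4}$ and sum over dyadic $r\le2^{-k}$. This gives the deterministic bound

$$\mu(\mathbb T\setminus G_k)\le C2^{-k/40}. \tag{4.1}$$

On a Brownian path, the points of $G_k$ turn out to be sharp peaks. A related result of Abramson and Evans [1] is that Brownian motion touches its Lipschitz minorant on a discrete set.

**Lemma 4.1.** *There is a random integer $k_0\ge3$ with $\mathbb P(k_0>k)\le C2^{-k}$ such that, for all $k\ge k_0$ and $p\in G_k$,*

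$$h(x)\le h(p)-|x-p|^{3/4}\qquad\text{whenever }|x-p|\le2^{-32k}. \tag{4.2}$$

*Proof.* See Section 6.3. $\square$

### 4.2 An Expansion for Arbitrary Perturbations

Proposition 3.3 does not describe the sampling error, because $h_J-h$ oscillates on a scale much shorter than its amplitude. The following expansion requires no regularity of the perturbation.

**Theorem 4.2.** *Almost surely $\mu=\sum_pw_p\delta_p$, where $p$ runs over the strict local maxima of $h$, $w_p\ge0$ and $\sum_pw_p=1$. Moreover, there are an absolute $\kappa>0$ and a random constant $C_h$ with $\mathbb EC_h^2<\infty$ such that*

$$\Big|E(g)-E(h)-\sum_pw_p\big(M_sg(p)-M_sh(p)\big)\Big|\le C_h\,s^{1+\kappa} \tag{4.3}$$

*for all $s>0$ and all walls $g$ with $\|g-h\|_\infty\le s$.*

*Proof.* For $k\ge k_0$, (4.2) shows that $G_k$ is a finite set of strict local maxima. The first claim now follows from (4.1).

Let $\kappa=1/2560$, $C_h=C2^{k_0/40}$ and $k=\lfloor\frac1{64}\log_2(1/s)\rfloor$. The left side of (4.3) is at most $2s$, so we may assume that $s$ is small and $k\ge k_0$. Put $\rho=s^{6/7}$ and $r=\rho^{4/3}=s^{8/7}$. Then $2\rho\le\sqrt s\le2^{-32k}$, so the points of $G_k$ are more than $2\rho$ apart.

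For $p\in G_k$ we have $M_sh(p)=h(p)$. Let $d_p=M_sg(p)-h(p)\in[-s,s]$. By (4.2), the maximum $M_sg(p)$ is attained at a point $x_p$ with $|x_p-p|\le(2s)^{4/3}\le r$.

Take bumps $0\le\theta_p\le1$ of scale $\rho$, supported in $Q_\rho(p,h(p))$ and equal to $1$ at its center. By (4.2), the function $f_p(x)=\theta_p(x,h(x))$ vanishes for $|x-p|>r$. Define two comparison walls

$$h^\pm=h\pm s+\sum_{p\in G_k}(d_p\mp s)f_p .$$

If $|x-p|\le r$ for some $p\in G_k$, then

$$h^-(x)\le h(p)+d_p=g(x_p)\qquad\text{and}\qquad g(x)\le h(p)+d_p=h^+(p).$$

At all other points, $h^-=h-s\le g\le h+s=h^+$. Hence $h^-\le M_{2r}g$ and $g\le M_rh^+$. Theorem 3.2 gives

$$E(h^-)-Cr\Lambda(r)\le E(g)\le E(h^+)+Cr\Lambda(r).$$

Since $s^2/\rho=r$, estimate (3.3) gives

$$E(h^\pm)-E(h)=\int(h^\pm-h)\,d\mu+O(r\Lambda(r)).$$

The functions $h^\pm-h$ and $M_sg-M_sh$ are bounded by $s$ and agree on $G_k$. The left side of (4.3) is therefore at most $2s\,\mu(\mathbb T\setminus G_k)+Cr\Lambda(r)$. By (4.1), this is at most $Cs^{1+\kappa}$. $\square$

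### 4.3 The Sampling Error

Let $h_J$ be the piecewise linear interpolant of $h$ at the nodes $i/J$. Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$, and let $U$ be independent and uniform on $[0,1]$. Put

$$\xi=\min_{i\in\mathbb Z}R(U+i),$$

and let $\tau\in U+\mathbb Z$ be the minimizing point. Asmussen, Glynn and Pitman [2] proved that $\xi$ is the limit in law of the rescaled error in the sampled maximum of Brownian motion, and that

$$\mathbb E\xi=-\zeta(1/2)/\sqrt{2\pi}.$$

We need their limit theorem at several peaks at once; see also [12]. On a closed interval $I\subset[0,1]$ with $1/J\le|I|\le1/2$, the wall almost surely has a unique maximum, at an interior point $p_I$. Let $x_I^J$ be the highest node in $I$, and set

$$\xi_I^J=\sqrt J\,\big(h(p_I)-h(x_I^J)\big),\qquad\tau_I^J=J(x_I^J-p_I).$$

**Lemma 4.3.** *We have $\mathbb P(\xi_I^J>t)\le Ce^{-ct^2}$, uniformly in $I$ and $J$. For finitely many non-overlapping intervals, the pairs $(\xi_I^J,\tau_I^J)$ converge in law, jointly with any measurable function of $h$, to independent copies of $(\sigma\xi,\tau)$ that are independent of $h$.*

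*Proof.* See Section 6.4. $\square$

**Theorem 4.4.** *Let $(\xi_p)$ be independent copies of $\xi$, independent of $h$. As $J\to\infty$,*

$$\sqrt J\,\big(\alpha(h_J)-\alpha(h)\big)\longrightarrow\sigma\sum_pw_p\,\xi_p$$

*in law, jointly with $h$, and all moments converge. In particular, for every $\sigma$ and $\ell$,*

$$\lim_{J\to\infty}\sqrt J\;\mathbb E\big[\alpha(h_J)-\alpha(h)\big]=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\,\sigma .$$

*Proof.* Write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, $1\le q<\infty$. Let

$$s=\max\big(\|h-h_J\|_\infty,\,J^{-1/2}\big),\qquad e_p=\sqrt J\,\big(M_sh(p)-M_sh_J(p)\big).$$

Then $|e_p|\le\sqrt Js$, and property (a) gives $\|\sqrt Js\|_q\le C_q\sqrt{\log J}$. By (4.3), the rescaled error differs from $\sum_pw_pe_p$ by at most $\sqrt Js\min(2,C_hs^\kappa)$. Since $\mathbb E[C_hs^\kappa]\le CJ^{-\kappa/3}$, this difference tends to zero in every $L^q$.

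Let $k_J=\lfloor\frac1{128}\log_2J\rfloor$. The event $\mathcal E_J=\{k_0\le k_J,\ 2s\le J^{-1/4}\}$ fails with probability at most $CJ^{-1/128}$. Its complement therefore contributes $o(1)$ in every $L^q$, and we work on $\mathcal E_J$.

*Step 1: one peak.* Let $k_0\le k\le k_J$ and $p\in G_k$. Let $I$ be the dyadic interval of length $2^{-32k}$ containing $p$. Then $p=p_I$ by (4.2). We claim that

$$0\le e_p\le\xi_I^J,\qquad\text{with }e_p=\xi_I^J\text{ if }2s\le\operatorname{dist}(p,\partial I). \tag{4.4}$$

Indeed, $M_sh(p)=h(p)$, and $M_sh_J(p)$ is at most the largest sample within $2s$ of $p$. This gives $e_p\ge0$, and also $e_p\ge\xi_I^J$ in the stated case. The inequality $e_p\le\xi_I^J$ is trivial if $\xi_I^J>\sqrt Js$. Otherwise (4.2) gives $|x_I^J-p|\le s^{4/3}\le s$, and it follows again.

*Step 2: small peaks.* Let $\Xi_k$ be the largest $\xi_I^J$ over the dyadic intervals of length $2^{-32k}$. Lemma 4.3 gives $\|\Xi_k\|_q\le C_q\sqrt k$ for $k\le k_J$. By (4.1) and (4.4), if $k_0\le k\le k_J$ then

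$$\sum_{p\notin G_k}w_p|e_p|\le T_k:=C\sum_{j=k+1}^{k_J}2^{-j/40}\,\Xi_j+C2^{-k_J/40}\sqrt Js,\qquad\|T_k\|_q\le C_q2^{-k/50}. \tag{4.5}$$

In particular, $|\sum_pw_pe_p|\le\Xi_{k_0}+T_3$. This is bounded in every $L^q$, uniformly in $J$, because

$$\|\Xi_{k_0}\mathbf 1_{\mathcal E_J}\|_q\le\sum_{k\le k_J}\|\Xi_k\|_{2q}\,\mathbb P(k_0=k)^{1/(2q)}\le C_q .$$

*Step 3: the limit.* Fix $k$. On the event $\{k_0\le k\}$, (4.4) and Lemma 4.3 show that $\sum_{p\in G_k}w_pe_p$ converges in law, jointly with $h$, to $\sigma\sum_{p\in G_k}w_p\xi_p$. By (4.5) and the bound on $\mathbb P(k_0>k)$, we may let $k\to\infty$. The $L^q$ bounds give convergence of all moments. The limit has mean $\sigma\mathbb E\xi$ because $\sum_pw_p=1$. $\square$

### 4.4 Fixed and Adaptive Samples

Part (i) of the next theorem applies to any function of the samples, including a trained network. For the maximum of Brownian motion, the corresponding lower bound is due to Ritter [16].

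**Theorem 4.5.**

(i) *There is $c>0$ such that, for all large $J$, every measurable function $\hat E_J$ of $(h(i/J))_i$ satisfies*

$$\mathbb P\big(|\hat E_J-E(h)|\ge cJ^{-1/2}\big)\ge c .$$

(ii) *For all large $J$ there is an adaptive rule, using at most $J$ evaluations of $h$ on average, whose linear interpolant $g$ satisfies*

$$|\alpha(g)-\alpha(h)|\le CJ^{-1}\log^4J$$

*with probability at least $1-C/J$.*

*Proof.* (i) Otherwise there are estimators with $\sqrt J(\hat E_J-E(h))\to0$ in probability along a subsequence. By Theorem 4.2, we can fix a dyadic interval $I$ with $\mathbb P(w_{p_I}>0)>0$. Fix also an integer $K$ with $\mathbb P(|\tau|<K)>0$.

Let $b_J$ consist of symmetric tents of height $J^{-1/2}$ on the $2K$ grid cells nearest to $x_I^J$. This function depends only on the samples, and $\tilde h=h+b_J$ has the same samples as $h$.

Under $\mathbb Q$ and given the samples, the cells carry independent Brownian bridges. By the Cameron–Martin formula, the density of the law of $\tilde h$ with respect to $\mathbb Q$ then has second moment $e^{8K/\sigma^2}$. Together with property (b), this shows that $\mathbb P(h\in A_J)\to0$ implies $\mathbb P(\tilde h\in A_J)\to0$. Hence $\sqrt J(\hat E_J-E(\tilde h))\to0$, and so $\sqrt J(E(\tilde h)-E(h))\to0$, in probability.

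On the other hand, (4.3) with $s=J^{-1/2}$ gives, almost surely for large $J$,

$$\sqrt J\,\big(E(\tilde h)-E(h)\big)\ge2w_{p_I}\operatorname{dist}(\tau_I^J,\mathbb Z)\,\mathbf 1_{\{|\tau_I^J|\le K\}}-C_hJ^{-\kappa/2}.$$

By Lemma 4.3, the right side has a limit in law that is positive with positive probability. This is a contradiction.

(ii) Grill, Valko and Munos [9, Theorem 1] give an algorithm that finds the maximum value of Brownian motion on $[0,1]$ within $\varepsilon<1/2$, with probability at least $1-\varepsilon$. It uses at most $C\log^2(1/\varepsilon)$ evaluations on average.

Divide $\mathbb T$ into $n$ equal arcs, sample their endpoints, and run this algorithm with $\varepsilon=n^{-3}$ on the rescaled increments of each arc. By property (a), the mean cost is at most $Cn\log^2n$, and all runs succeed with probability at least $1-Cn^{-2}$. In that case $g\le M_{1/n}h$ and $h\le M_{1/n}g+\sigma n^{-3}$. Now apply Theorem 3.2, with $n=\lfloor cJ/\log^2J\rfloor$. $\square$

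## 5 Discussion and Outlook

To first order, the slip amount of an exponential-kernel wall responds only to the heights of countably many peaks. The flow enters through their weights, and these sum to one. This is why the leading sampling bias does not depend on the correlation length or on any feature of the flow. Raising the interpolated wall by $\sigma\,\mathbb E\xi/\sqrt J$ removes that bias, in the same way as the continuity correction for barrier options [4]. A random error of order $J^{-1/2}$ remains, and no amount of training on the same grid can remove it.

Our results concern the two-dimensional periodic micro problem. We have not treated the micro domains with lateral Dirichlet data used in the experiments of [19]. The constant in Theorem 4.4 is specific to linear interpolation, whereas (4.3) applies to any reconstruction. We have not optimized $\kappa$ or the logarithms, and we do not claim that the adaptive rate is optimal. Section 3 holds for all continuous walls, so it may also serve as a starting point for other self-affine roughness models.

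## References

[1] J. Abramson and S. N. Evans, *Lipschitz minorants of Brownian motion and Lévy processes*, Probab. Theory Related Fields 158 (2014).

[2] S. Asmussen, P. Glynn and J. Pitman, *Discretization error in simulation of one-dimensional reflecting Brownian motion*, Ann. Appl. Probab. 5 (1995).

[3] A. Basson and D. Gérard-Varet, *Wall laws for fluid flows at a boundary with random roughness*, Comm. Pure Appl. Math. 61 (2008).

[4] M. Broadie, P. Glasserman and S. Kou, *A continuity correction for discrete barrier options*, Math. Finance 7 (1997).

[5] S. Mayboroda and V. Maz'ya, *Boundedness of the Hessian of a biharmonic function in a convex domain*, Comm. Partial Differential Equations 33 (2008).

[6] V. I. Burenkov and P. D. Lamberti, *Spectral stability of higher order uniformly elliptic operators*, in Sobolev Spaces in Mathematics II, Springer, 2009.

[7] S. Carney and B. Engquist, *Heterogeneous multiscale methods for rough-wall laminar viscous flow*, arXiv:1910.06482.

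[8] I. V. Denisov, *A random walk and a Wiener process near a maximum*, Theory Probab. Appl. 28 (1984).

[9] J.-B. Grill, M. Valko and R. Munos, *Optimistic optimization of a Brownian*, NeurIPS 2018, arXiv:1901.04884.

[10] M. Higaki, Y. Lu and J. Zhuge, *Wall laws for viscous flows in 3D randomly rough pipes: optimal convergence rates and stochastic integrability*, arXiv:2411.11653.

[11] J.-P. Imhof, *Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications*, J. Appl. Probab. 21 (1984).

[12] J. Ivanovs, *Zooming in on a Lévy process at its supremum*, Ann. Appl. Probab. 28 (2018).

[13] K. Kamrin, M. Z. Bazant and H. A. Stone, *Effective slip boundary conditions for arbitrary periodic surfaces: the surface mobility tensor*, J. Fluid Mech. 658 (2010).

[14] O. Pironneau, *On optimum profiles in Stokes flow*, J. Fluid Mech. 59 (1973).

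[15] J. R. Rice, *A path independent integral and the approximate analysis of strain concentration by notches and cracks*, J. Appl. Mech. 35 (1968).

[16] K. Ritter, *Approximation and optimization on the Wiener space*, J. Complexity 6 (1990).

[17] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998).

[18] G. Savaré and G. Schimperna, *Domain perturbations and estimates for the solutions of second order elliptic equations*, J. Math. Pures Appl. 81 (2002).

[19] E. Ström, A.-K. Tornberg and O. Öktem, *Deep micro solvers for rough-wall Stokes flow in a heterogeneous multiscale method*, arXiv:2507.13902.

## 6 Appendix

### 6.1 The Energy near the Wall

We prove Lemma 3.1. Normalize $\max h=0$, and let $W_r=\{y\le M_rh(x)\}$. Then $U_r$ is $W_r$ translated upward by $r$.

A continuous function has only countably many local maximum values. So for almost every $y<0$, the set $\{h\ge y\}$ is the closure of the nonempty set $\{h>y\}$. Call the components $I$ of $\{h<y\}$ the *slices* at level $y$. Any $H^1(\mathbb T)$ function that vanishes on $\{h>y\}$ vanishes at the endpoints of every slice. The part of a slice that lies in $W_r$ consists of the points within $r$ of its endpoints.

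Integrating from the endpoints gives $\|f\|_{W_r}\le r\|f_x\|_{W_r}$. Integrating vertically gives $\|f\|_{U_r}\le\|f\|_{W_r}+r\|f_y\|_{U_r}$. This proves (3.1).

By (2.3), it suffices to prove (3.2) on $W_r$. Define

$$\mathcal N(f)^2=\int_{-\infty}^0\sum_I\sup_{x\in I}|f(x,y)|^2\,dy,\qquad\text{so that}\qquad\|f\|^2_{W_r\cap\Omega_h}\le2r\,\mathcal N(f)^2. \tag{6.1}$$

*Two one-sided decompositions.* Fix $\chi\in C_c^\infty(1,2)$ with integral $1$, and let $P_tf(x,y)=\int\chi(u)f(x,y+tu)\,du$. The derivatives of $\chi$ have integral zero, so (2.3) gives

$$\|\nabla^2(\psi-P_t\psi)\|\le C|t|^{1/2},\qquad\|\partial_y^k\nabla^2P_t\psi\|\le C|t|^{1/2-k}\quad(k=1,2). \tag{6.2}$$

Put $\psi_0^\pm=P_{\pm1}\psi$, and $\psi_j^\pm=(P_{\pm2^{-j}}-P_{\pm2^{1-j}})\psi$ for $j\ge1$. Then $\psi_j^-$ vanishes on $S_h$, and $\psi_j^+$ is biharmonic in $\Omega_h$. By (6.2), and by the last claim of Lemma 2.1 when $j=0$,

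$$\|\partial_y^k\nabla^2\psi_j^\pm\|_{\{y<0\}}\le C2^{j(k-1/2)}\qquad(k=0,1,2). \tag{6.3}$$

Let $m\ge0$ be the least integer with $2^{-m}\le r$.

*The derivatives $\psi_{xy}$ and $\psi_{yy}$.* The function $f_j=\partial_y\nabla\psi_j^-$ vanishes at the endpoints of the slices, so $\sup_I|f_j|^2\le2\|f_j\|_I\|\partial_xf_j\|_I$. The entries of $\partial_xf_j$ are entries of $\partial_y\nabla^2\psi_j^-$. Hence (6.3) gives $\mathcal N(f_j)\le C$. Sum over $j\le m$ using (6.1), and bound the remainder by (6.2). The result is

$$\|\partial_y\nabla\psi\|_{W_r}\le C(m+1)\sqrt r .$$

*The derivative $\psi_{xx}$.* On each slice, let $\Pi$ be the $L^2$ projection onto the orthogonal complement of the affine functions. Both $\psi$ and $\psi_x$ vanish at the endpoints, so $\Pi\psi_{xx}=\psi_{xx}$. For $f\in H^2(I)$ we have

$$\sup_I|\Pi f|^2\le C\|f\|_I^{3/2}\|f''\|_I^{1/2}. \tag{6.4}$$

On a unit interval this follows from the Gagliardo–Nirenberg inequality, since $\|\Pi f\|_I\le\|f\|_I$ and $\|\Pi f\|_{H^2(I)}\le C\|f''\|_I$. It is scale invariant, so $C$ does not depend on $I$.

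Now let $f_j=\partial_x^2\psi_j^+$. In $\Omega_h$, the biharmonic equation gives

$$\partial_x^2f_j=-\partial_y^2(2\partial_x^2+\partial_y^2)\psi_j^+ .$$

By (6.3), (6.4) and Hölder's inequality, $\mathcal N(\Pi f_j)^2\le C2^{-3j/4}2^{3j/4}=C$. Finally,

$$\psi_{xx}=\sum_{j\le m}\Pi f_j+\Pi\,\partial_x^2(\psi-P_{2^{-m}}\psi).$$

So (6.1) and (6.2) give $\|\psi_{xx}\|_{W_r}\le C(m+1)\sqrt r$. This proves (3.2). $\square$

### 6.2 Decay at a Vertical Wall

We prove Lemma 3.4 by Maz'ya's method of weighted positivity, used for convex domains in [5]. Let $z=(x,y)$ and $\omega=|z|^{-3/2}$. We claim that

$$\int\Delta u\,\Delta(\omega u)\ge c\int\omega\,|\nabla^2u|^2 \tag{6.5}$$

for all $u\in H^2(\mathbb R^2)$ with compact support in $\{x\ge0\}\setminus\{0\}$.

Write $|z|=e^t$ and $u=|z|^{7/4}w(t,\theta)$, with $w\in H_0^2(\mathbb R\times(0,\pi))$. The left side of (6.5) equals

$$\iint\big[(\partial_t+\tfrac74)^2w+w_{\theta\theta}\big]\big[(\partial_t+\tfrac14)^2w+w_{\theta\theta}\big]\,dt\,d\theta .$$

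Integration by parts turns this into

$$\iint\Big(w_{tt}^2+2w_{t\theta}^2+w_{\theta\theta}^2-\tfrac{11}8w_t^2-\tfrac{25}8w_\theta^2+\tfrac{49}{256}w^2\Big)\,dt\,d\theta .$$

Since $w_t$ vanishes at $\theta=0$ and $\theta=\pi$, we have $\iint w_{t\theta}^2\ge\iint w_t^2$. Since $w_\theta$ extends $\pi$-periodically with mean zero, we have $\iint w_{\theta\theta}^2\ge4\iint w_\theta^2$. The expression is therefore at least $c\|w\|_{H^2}^2$, which proves (6.5).

By scaling, assume $R=1$. Apply (6.5) to $u=\chi v$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. As $v$ vanishes near $0$, the hypothesis gives $\int\Delta v\,\Delta(\omega\chi^2v)=0$. This integrand agrees with $\Delta u\,\Delta(\omega u)$ on $B_{1/2}$. Hence

$$\int_{B_{1/2}}\omega\,|\nabla^2v|^2\le C\|v\|^2_{H^2(B_1)}\le C\|\nabla^2v\|_{B_1}^2,$$

where the last step uses that $v$ vanishes on half of the disc. The lemma follows because $\omega\ge\rho^{-3/2}$ on $B_\rho$. $\square$

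### 6.3 Sharpness of the Peaks

We prove Lemma 4.1, starting with an estimate for Brownian motion. Let $f(u)=u^{3/4}$ and $X=a+f+\sigma W$ on $[0,T]$, where $a>0$ and $T\le1$. Then, for $t>0$ and $0<u_0\le T$,

$$\mathbb P(X>0)\le\frac{Ca}{\sqrt T},\qquad\mathbb P\Big(X>0,\ \min_{[u_0,T]}X\le t\Big)\le\frac{Ca}{\sqrt T}\Big(\frac{t}{\sqrt{u_0}}\Big)^{1/4}. \tag{6.6}$$

To see this, let $Y=|ae_1+\sigma\mathbf W|$, where $\mathbf W$ is Brownian motion in $\mathbb R^3$. Since $f'\in L^2$, the Cameron–Martin formula applies. Combining it with the Doob transform of killed Brownian motion gives, for any set $A$ of paths,

$$\mathbb P(X>0,\ X\in A)=\mathbb E\Big[Z\,\frac a{Y_T}\,\mathbf 1_A(Y)\Big],$$

where

$$\sigma^2\log Z=f'(T)(Y_T-a)+\int_0^T|f''(u)|(Y_u-a)\,du-\frac12\int_0^Tf'(u)^2du .$$

We have $Y_u-a\le\sigma Hu^{1/3}$, where $H=\sup_{u\le1}u^{-1/3}|\mathbf W_u|$ has Gaussian tails. Thus $Z\le e^{CH}$ and $\mathbb EZ^4\le C$. Also $\mathbb EY_u^{-2}\le C/u$. Hölder's inequality now bounds the probability by $CaT^{-1/2}\,\mathbb P(Y\in A)^{1/4}$. The probability that $Y$ visits $[0,t]$ after time $u_0$ is at most $\mathbb E[t/Y_{u_0}]\le Ct/\sqrt{u_0}$. This proves (6.6).

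Let $\delta=2^{-k}$, and fix a dyadic $r\le\delta^{32}$. Suppose that (4.2) fails for some $p\in G_k$ and some $x$ with $r/2<|x-p|\le r$. Divide $\mathbb T$ into cells of length $\lambda=r^2$, and let $[c_-,c_+]$ be a cell containing $p$. Let $O$ be the oscillation of $h$ on this cell, and put $a=O+2\lambda^{3/4}$. Define

$$X^\pm(u)=a+u^{3/4}-\big(h(c_\pm\pm u)-h(c_\pm)\big),\qquad0\le u\le\delta/2 .$$

Both processes are positive because $p\in G_k$. The failure of (4.2) makes one of them at most $2a+2r^{3/4}$ at some time $u\ge r/4$.

For a fixed cell, property (a) allows us to estimate the probability of this event under Wiener measure. There $a$ and the two outward increment processes are independent. By (6.6), the probability is at most

$$C\delta^{-1}\,\mathbb E\Big[a^2\Big(\frac{a+r^{3/4}}{\sqrt r}\Big)^{1/4}\Big]\le C\delta^{-1}\lambda\,r^{1/16}.$$

Summing over the $1/\lambda$ cells and over dyadic $r\le\delta^{32}$ shows that (4.2) fails at level $k$ with probability at most $C2^{-k}$. Take $k_0$ to be the least index from which it never fails. $\square$

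### 6.4 Sampling at Finitely Many Peaks

We prove Lemma 4.3, following the approach of [2].

*The tail bound.* By property (a), we may replace $h$ by $\sigma W$. The nodes cut $I$ into pieces $I_0,\dots,I_m$, each containing a node. Let $O_i$ be the oscillation on $I_i$. If $p_I\in I_i$, then $\xi_I^J\le\sqrt JO_i$, and the increments going outward from both ends of $I_i$ stay below $O_i$ within $I$. By the reflection principle,

$$\mathbb P(p_I\in I_i\mid O_i)\le\frac{C(1+\sqrt JO_i)^2}{\sqrt{(i+1)(m-i+1)}} .$$

The reciprocals of the denominators have bounded sum, and the variables $\sqrt JO_i$ have uniform Gaussian tails. The bound follows.

*Convergence.* Consider first standard Brownian motion on one interval $I$. The location of its maximum has a density. Given this location, the two sides are independent Brownian meanders [8], and the meander is absolutely continuous with respect to the three-dimensional Bessel process [11]. After an absolutely continuous change of measure, we may therefore take $p_I=U$ and $W(p_I)-W(p_I+u)=R(u)$.

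Then $\xi_I^J$ is the minimum of $\sqrt JR(i/J-U)$ over the nodes in $I$. Almost surely, the restriction to $I$ can be dropped for large $J$, because $R$ is continuous, vanishes only at $0$ and tends to infinity. Thus $(\xi_I^J,\tau_I^J)$ eventually equals $(\xi,\tau)\circ\Phi_J$, where

$$\Phi_J(U,R)=\big(-JU\bmod1,\ \sqrt J\,R(\cdot/J)\big).$$

The maps $\Phi_J$ preserve the law of $(U,R)$. The Riemann–Lebesgue lemma and the mixing property of Brownian scaling give

$$\mathbb E[(F\circ\Phi_J)\,G]\to\mathbb EF\;\mathbb EG$$

for all bounded measurable $F$ and integrable $G$. The same holds for finite products, since non-overlapping intervals have independent increments. Every change of measure can be absorbed into $G$, as can the conditional expectation, given these increments, of any bounded function of $h$. By property (a), this proves the claim for intervals contained in $[0,1-\varepsilon]$.

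Finally, suppose that one interval ends at $1$, and shorten it by $\varepsilon$. On the event $p_I<1-\varepsilon$, this leaves $(\xi_I^J,\tau_I^J)$ unchanged for large $J$. The probability of that event tends to $1$ as $\varepsilon\to0$, which completes the proof. $\square$
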